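# On the Exact Price of Geometry for Private Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin diffusion (LD) and its stationary law, the exponential mechanism, have dimension-free privacy and stability guarantees for losses that are Lipschitz and strongly convex in the Euclidean norm. We ask what happens when the diffusion is left unchanged and the assumptions are made in an arbitrary norm. If that norm has distortion $\kappa$ from the Euclidean one, converting between the two loses a factor $\kappa^2$, which can equal the dimension $p$ even in the best coordinates. We determine the true losses. The exponential mechanism loses nothing: its outputs on neighboring data sets can be coupled to obey the sensitivity bound of the empirical minimizer *with probability one*. At finite times, LD loses a factor $\kappa$ in stability, but only $1+\frac12\ln\kappa$ in privacy. Both constants are exact for every norm in dimension $p\ge3$. Stopping at a random time removes the loss in stability, so isotropic LD and its discretization attain near-optimal rates for private optimization in $\ell_q$, $1<q\le2$.

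## 1 Introduction

Ganesh, Thakurta & Upadhyay (2022), henceforth GTU, showed that one process, Langevin diffusion, gives optimal or near-optimal rates for differentially private empirical risk minimization and stochastic convex optimization (DP-SCO) in Euclidean space. At the center of their argument are two diffusions that share a Brownian path and use neighboring data sets. The two stay close at all times, and so the exponential mechanism, which is their limit, is stable almost surely.

This argument rests on the contraction of gradient flow in the Euclidean norm. The known time-uniform privacy bounds for strongly convex losses are Euclidean as well (Chourasia et al., 2021; Altschuler & Talwar, 2022; Bok et al., 2024). Work on other norms either changes the dynamics (Asi et al., 2021; Bassily et al., 2021) or starts from the stationary distribution (Gopi et al., 2023). It therefore leaves a basic question open: *which guarantees of the Euclidean diffusion need the losses to be Euclidean?* We answer it as follows.

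1. Almost sure stability of the exponential mechanism holds in every norm, with the Euclidean constant.
2. Time-independent stability of LD does not. Its constant is exactly the distortion $\kappa$ of the norm.
3. Time-independent privacy of LD very nearly does. Its constant is exactly $1+\frac12\ln\kappa$.
4. At a uniformly random time, LD is stable in every norm with the Euclidean constant. This gives DP-SCO bounds for LD, and for noisy proximal gradient descent, without a mixing argument.

**Problem description:** Write $|\cdot|$ for the Euclidean norm on $\mathbb R^p$. Let $\|\cdot\|$ be any other norm, with dual $\|\cdot\|_*$, and put
$$a=\min_{|z|=1}\|z\|,\qquad b=\max_{|z|=1}\|z\|,\qquad \kappa=b/a.$$
In the best linear coordinates, $\kappa$ is the Banach–Mazur distance to Euclidean space, which is at most $\sqrt p$ by John's theorem. For $\ell_q$ it is $p^{|1/q-1/2|}$.

The constraint set $\mathcal C$ is compact and convex, with nonempty interior. Functions are $C^2$ near $\mathcal C$, and no bound depends on their smoothness. Let $f,\tilde f$ be the (regularized) empirical losses of two neighboring data sets. We call the pair *admissible* if both are $m$-strongly convex for $\|\cdot\|$ and $\|\nabla f-\nabla\tilde f\|_*\le\Delta$ on $\mathcal C$. For $n$ records with $L$-Lipschitz losses, $\Delta=2L/n$. Admissibility implies
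$$\langle\nabla f(x)-\nabla\tilde f(y),\,x-y\rangle\ \ge\ m\|x-y\|^2-\Delta\|x-y\|\qquad(x,y\in\mathcal C).\tag{1}$$

We measure privacy by Gaussian differential privacy (GDP; Dong et al., 2022). Laws $P,Q$ are *$\mu$-close* if $P(A)\le\Phi(\Phi^{-1}(Q(A))+\mu)$ for all events $A$, and likewise with $P,Q$ exchanged. Here $\Phi$ is the standard normal distribution function. An algorithm is $\mu$-GDP if its output laws on neighbors are $\mu$-close. This bounds the Rényi divergence of order $\alpha$ by $\alpha\mu^2/2$, and gives $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP.

---

**Projected Langevin diffusion.** For an inverse temperature $\beta>0$ and a standard Brownian motion $W$,
$$d\theta_t=-\beta\nabla f(\theta_t)\,dt+\sqrt2\,dW_t-\nu_t\,N(dt),\qquad\theta_t\in\mathcal C.\tag{2}$$
The measure $N$ is carried by the times at which $\theta_t\in\partial\mathcal C$, and $\nu_t$ is an outer unit normal. The process for $\tilde f$, from the same starting point, is $\tilde\theta_t$. The stationary laws $\pi\propto e^{-\beta f}$ and $\tilde\pi\propto e^{-\beta\tilde f}$ on $\mathcal C$ are those of the exponential mechanism.

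---

### 1.1 Our Results and Techniques: Conceptual Contributions

| Output | Quantity | Unit | By norm conversion | This paper |
|---|---|---|---|---|
| Exponential mechanism | Almost sure displacement | $\Delta/m$ | $\kappa^2$ | $1$ |
| LD, worst time | Displacement, almost sure or in mean | $\Delta/m$ | $\kappa^2$ | $\kappa$ |
| LD, random time | Root mean square displacement | $\Delta/m$ | $\kappa^2$ | $1$ |
| LD, worst time | Privacy parameter $\mu^2$ | $\beta\Delta^2/m$ | $\kappa^2$ | $1+\frac12\ln\kappa$ |

Table 1: Worst-case constants over admissible pairs. No entry of the last column can be lowered, for any norm in dimension $p\ge3$.

**Gibbs samples are as stable as minimizers:** If $x$ minimizes $f$ and $y$ minimizes $\tilde f$, then $\langle\nabla f(x)-\nabla\tilde f(y),x-y\rangle\le0$. This inequality mentions no norm, and the usual sensitivity bounds are read off from it. We show that Gibbs samples can be coupled so that their difference always lies in the set of differences that this inequality allows.

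An almost sure bound permits things that a bound in expectation does not. For example, adding noise of density proportional to $e^{-\varepsilon m\|z\|/\Delta}$ to a Gibbs sample makes it $\varepsilon$-DP at every temperature, as in the Wasserstein mechanism of Song et al. (2017).

**The diffusion can be worse than its limit:** In Euclidean space, the worst-case guarantees of LD over all times equal those of its stationary law. For $p\ge3$ this happens for no other norm. In $\ell_1$, the diffusion can be $\sqrt p$ times less stable than its limit. Thus the route of GTU, through time-independent stability, cannot prove our first result.

**Privacy survives much better than stability:** In $\ell_1$, the loss in $\mu^2$ is only $1+\frac14\ln p$, where norm conversion gives $p$. The reason is that the right side of (1) is never below $-\Delta^2/4m$, whatever the norm. Hence the *squared* Euclidean distance between the two diffusions grows at a dimension-free rate. Brownian noise hides such growth at a fixed cost per scale, and only about $\ln\kappa$ scales matter.

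### 1.2 Our Results and Techniques: Technical Contributions

**Almost sure stability by localization (Appendix B):** Strassen's theorem turns the existence of a coupling into an inequality between the measures of two sets. That inequality localizes to segments, where it follows from a monotone likelihood ratio.

**Theorem 1.1** (Special case of Theorem B.1). *For every admissible pair and every $\beta$, there is a coupling of $\theta\sim\pi$ and $\tilde\theta\sim\tilde\pi$ with $\|\theta-\tilde\theta\|\le\Delta/m$ almost surely.*

**Stability and privacy at finite times (Appendices C and D):** We track the Euclidean distance between two diffusions, but bound its rate of change in the other norm. For privacy, we steer one diffusion onto the other and minimize the energy of the steering.

**Theorem 1.2** (Summary of Theorems C.1 and D.1). *For every admissible pair and every $T$, the laws of $\theta_T$ and $\tilde\theta_T$ are $\mu$-close with*
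$$\mu^2=\frac{\beta\Delta^2}{m}\Big(1+\frac12\ln\kappa\Big).$$
*Under a shared Brownian path, $\|\theta_t-\tilde\theta_t\|$ never exceeds $\kappa\Delta/m$, and its root mean square over $[0,T]$ is at most $\Delta/m$.*

**Matching lower bounds (Appendix E):** We build a narrow convex valley whose direction turns while the diffusion descends. One fast coordinate acts as a clock that controls the turning.

**Theorem 1.3** (Informal version of Theorem E.1). *For every norm on $\mathbb R^p$, $p\ge3$, the constants $1+\frac12\ln\kappa$ and $\kappa$ are optimal.*

**DP-SCO with isotropic noise (Appendix F):** Suppose $\mathcal C$ carries a $1$-strongly convex regularizer of range $\Theta$. Randomly stopped LD is then $\mu$-GDP with excess population risk
$$O\Big(L\sqrt\Theta\Big(\frac1{\sqrt n}+\frac{\sqrt{p(1+\ln\kappa)}}{\mu n}\Big)\Big).$$
Noisy proximal gradient descent has the same guarantee with $\ln(\kappa n)$ in place of $\ln\kappa$.

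### 1.3 Related Works

**Comparison to Gopi et al. (2023):** They prove that $\pi,\tilde\pi$ are $\mu$-close with $\mu^2=\beta\Delta^2/m$ in every norm, and they bound the generalization error in expectation. Using localization for the exponential mechanism in general norms is their idea. We apply it to couplings, and obtain stability with probability one. Our DP-SCO rate is theirs with an extra logarithmic factor in the privacy term. What is new there is that privacy holds at every time and survives an unadjusted discretization. Theorem 1.3 shows that their privacy constant does not hold at every time.

**Comparison to Khudiakova et al. (2024):** They bound the Euclidean $\infty$-Wasserstein distance under Lipschitz perturbations of a potential whose Hessian dominates a fixed matrix. Their bound is the Euclidean radius of a set of the same kind as our set $S$ in (4). Theorem B.1 places the displacement in $S$ itself and needs no convexity. Transport inequalities for general norms that hold on average go back to Bobkov & Ledoux (2000).

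**Comparison to amplification by iteration:** Steering one process onto another is the coupling by change of measure of Arnaudon et al. (2006). In privacy it appears as the shifts of Feldman et al. (2018) and Altschuler & Talwar (2022). Bok et al. (2024) obtained the sharp GDP constant for $\kappa=1$. Bravo et al. (2025) handle updates that increase the squared distance additively, which arise for non-smooth Euclidean losses, and our discrete shifts in Appendix F are of their type. Our contribution is the observation that changing a record in any norm has this effect with a dimension-free increment, together with the exact resulting constant.

### 1.4 Future Directions

The coupling in Theorem 1.1 depends on the pair of data sets. A Brownian path couples all data sets at once, but our almost sure constant for it is $\kappa$. We do not know whether some other shared seed achieves a dimension-free almost sure constant in every norm.

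Our lower bounds use a third dimension, a large domain and large gradients. The exact constants in the plane, or under additional bounds on these quantities, remain open.

## A Notation and Preliminaries

Equation (2) has a unique strong solution, also after adding a bounded adapted drift that is Lipschitz in the state (Tanaka, 1979). Replacing $(f,\tilde f,m,\Delta)$ by $\beta$ times itself reduces any $\beta$ to $1$. We do so in the proofs of Appendices B–E.

Fix Euclidean unit vectors $e_a,e_b$ with $\|e_a\|=a$ and $\|e_b\|=b$. Every $v$ satisfies $|v|^2\le\|v\|_*\|v\|$, so $|v|\le b\|v\|_*$. A norming functional $v$ of $e_b$ thus has $|v|\le b$ and $\langle v,e_b\rangle=b$. This forces $v=be_b$, and so
$$\|be_b\|_*=1.\tag{3}$$

**Fact A.1** (Strassen, 1965). *Let $P,Q$ be probability measures on $\mathcal C$, and let $S\subset\mathbb R^p$ be compact. If $P(A)\le Q(A-S)$ for every closed $A\subset\mathcal C$, then there are $X\sim P$ and $Y\sim Q$ with $X-Y\in S$ almost surely.*

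A *needle* is a point mass, or a probability measure on a segment with log-affine density.

**Fact A.2** (Localization; Fradelizi & Guédon, 2004, Theorems 1 and 2). *Let $\varphi_1,\varphi_2$ be bounded upper semicontinuous functions on $\mathcal C$ with positive Lebesgue integrals. Then some needle $\omega$ in $\mathcal C$ has $\int\varphi_1\,d\omega\ge0$ and $\int\varphi_2\,d\omega>0$.*

We also use a standard consequence of Girsanov's theorem.

**Lemma A.3.** *Let $W$ be a Brownian motion under $P$, and let $v$ be progressively measurable with $\int_0^T|v_t|^2dt\le\mu^2$. After extending the probability space, there is a measure $Q$, $\mu$-close to $P$, under which $W_t+\int_0^tv_s\,ds$ is a Brownian motion on $[0,T]$.*

*Proof.* Continue $W$ to time $T+1$. On $(T,T+1]$, let $v$ be a constant vector, chosen at time $T$ to make the total energy exactly $\mu^2$. Put $Z=\int_0^{T+1}\langle v_t,dW_t\rangle$. Then $\mathbb Ee^{sZ}=e^{s^2\mu^2/2}$ for all $s$, so $Z\sim N(0,\mu^2)$. Apply Girsanov's theorem with $dQ/dP=e^{-Z-\mu^2/2}$. This likelihood ratio has the same law as that of $N(\mu,1)$ against $N(0,1)$. The Neyman–Pearson lemma therefore gives $\mu$-closeness. $\square$

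## B Almost Sure Stability of the Exponential Mechanism

For arbitrary $f,\tilde f$, define
$$S=\big\{t(x-y):\ 0\le t\le1,\ \ x,y\in\mathcal C,\ \ \langle\nabla f(x)-\nabla\tilde f(y),x-y\rangle\le0\big\}.\tag{4}$$
This set is compact and star-shaped about $0$. It need not be convex or symmetric.

**Theorem B.1.** *Let $f,\tilde f$ be continuously differentiable near $\mathcal C$, and not necessarily convex. For every $\beta>0$ there is a coupling of $\theta\sim\pi$ and $\tilde\theta\sim\tilde\pi$ with $\theta-\tilde\theta\in S$ almost surely.*

Under (1), every $z\in S$ has $\|z\|\le\Delta/m$. This proves Theorem 1.1, with one coupling for all norms. Similarly, if uniform convexity puts $m\|x-y\|^q$ in (1) for some $q>2$, the bound is $(\Delta/m)^{1/(q-1)}$.

We first prove the theorem on a needle.

**Lemma B.2.** *For every needle $\omega$ in $\mathcal C$, the probability measures $\pi_\omega\propto e^{-f}\omega$ and $\tilde\pi_\omega\propto e^{-\tilde f}\omega$ have a coupling whose difference lies in $S$.*

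*Proof.* For a point mass, use $0\in S$. Otherwise parametrize the segment as $x_0+xu$, $x\in[0,1]$. The two densities are proportional to $e^{-V}$ and $e^{-\tilde V}$, where for some real $\gamma$
$$V(x)=f(x_0+xu)+\gamma x,\qquad\tilde V(x)=\tilde f(x_0+xu)+\gamma x.$$
Write $\{t:tu\in S\}=[-s_-,s_+]$, and let $(X,Y)$ be the quantile coupling of the two densities.

Take $s_+<t<1$. Since $tu\notin S$, we have $V'(x)>\tilde V'(x-t)$ for $x\in[t,1]$. Consider the ratio of the density of $Y+t$ to that of $X$. It is zero on $[0,t)$, increasing on $[t,1]$, and infinite on $(1,1+t]$. Hence $Y+t$ stochastically dominates $X$, and the quantile coupling satisfies $X-Y\le t$. For $t\ge1$ this inequality is trivial.

Letting $t\downarrow s_+$ gives $X-Y\le s_+$. Exchanging $V$ and $\tilde V$ gives $X-Y\ge-s_-$. $\square$

*Proof of Theorem B.1.* Suppose there is no such coupling. By Fact A.1, there are a closed set $A$ and a number $\lambda$ with $\pi(A)>\lambda>\tilde\pi(A-S)$. By inner regularity, some closed $B\subset\mathcal C\setminus(A-S)$ has $\tilde\pi(B)>1-\lambda$. The functions
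$$\varphi_1=(\mathbf 1_A-\lambda)e^{-f},\qquad\varphi_2=\big(\mathbf 1_B-(1-\lambda)\big)e^{-\tilde f}$$
are upper semicontinuous with positive integrals. Fact A.2 gives a needle $\omega$ with $\pi_\omega(A)+\tilde\pi_\omega(B)>1$.

Under the coupling of Lemma B.2, however, $\theta\in A$ implies $\tilde\theta\in A-S$. So the events $\{\theta\in A\}$ and $\{\tilde\theta\in B\}$ are disjoint, which is a contradiction. $\square$

**Sharpness:** Suppose $f,\tilde f$ are strictly convex and $x\ne y$ satisfy the inequality in (4). Choose $v$ with
$$\langle\nabla f(x),x-y\rangle\le\langle v,x-y\rangle\le\langle\nabla\tilde f(y),x-y\rangle.$$
On the segment $[y,x]$, the minimizers of $f-\langle v,\cdot\rangle$ and $\tilde f-\langle v,\cdot\rangle$ are $x$ and $y$. So each vector generating $S$ is a displacement of minimizers under a common constraint and linear term.

For the constant in Theorem 1.1, take $f=\frac12mb^2|\theta|^2$ and $\tilde f=f-\Delta b\langle e_b,\theta\rangle$ on a large ball. This pair is admissible by (3). As the ball grows, the difference of the means tends to $\Delta e_b/(mb)$, which has norm $\Delta/m$.

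## C Stability of LD

**Theorem C.1.** *Let $(f,\tilde f)$ be admissible, and drive $\theta,\tilde\theta$ by the same Brownian motion. Almost surely, for all $T>0$,*
$$\|\theta_T-\tilde\theta_T\|\le\frac{\kappa\Delta}{m}\qquad\text{and}\qquad\frac1T\int_0^T\|\theta_t-\tilde\theta_t\|^2dt\le\frac{\Delta^2}{m^2}.$$

The second bound is free of $\kappa$ because the Euclidean norm enters its proof only through a boundary term. It is sharp by the quadratic example above, with $T\to\infty$.

*Proof.* The difference $z_t=\theta_t-\tilde\theta_t$ is continuous and of bounded variation. By convexity of $\mathcal C$, an outer normal $\nu$ at $x$ satisfies $\langle\nu,x-y\rangle\ge0$ for all $y\in\mathcal C$. Thus reflection cannot increase $|z_t|$, and (1) gives, for $s\le t$,
$$\tfrac12|z_t|^2-\tfrac12|z_s|^2\le\int_s^t\big(\Delta\|z_r\|-m\|z_r\|^2\big)\,dr.\tag{5}$$
The integrand is negative whenever $|z_r|>\Delta/(ma)$. Since $z_0=0$, it follows that $|z_t|\le\Delta/(ma)$ for all $t$. Multiplying by $b$ proves the first bound.

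Taking $s=0$ in (5) gives $m\int_0^T\|z_t\|^2dt\le\Delta\int_0^T\|z_t\|dt$. The Cauchy–Schwarz inequality now proves the second bound. $\square$

## D Privacy of LD at Every Time

**Theorem D.1.** *For every admissible pair, every common starting point and every $T>0$, the laws of $\theta_T$ and $\tilde\theta_T$ are $\mu_*$-close, where $\mu_*^2=\frac{\beta\Delta^2}{m}\left(1+\frac12\ln\kappa\right)$.*

The proof confines the distance between two processes below a deterministic barrier that reaches zero at time $T$. To shrink a distance that would grow at speed $g$, we push with speed $u>g$. The cost per unit distance is proportional to $u^2/(u-g)$, which is least at $u=2g$.

*Proof.* **The barrier.** For $\rho\ge0$ define
$$g(\rho)=\max_{a\le c\le b}\,(\Delta c-mc^2\rho)=\begin{cases}\Delta b-mb^2\rho,&\rho\le\frac{\Delta}{2mb},\\[2pt] \frac{\Delta^2}{4m\rho},&\frac{\Delta}{2mb}\le\rho\le\frac{\Delta}{2ma},\\[2pt] \Delta a-ma^2\rho,&\rho\ge\frac{\Delta}{2ma}.\end{cases}$$
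The maximizer $c_*(\rho)$ is continuous, and $g'=-mc_*^2$. The function $g$ is decreasing and vanishes at $\rho_*=\Delta/(ma)$. Integrating its three pieces gives
$$2\int_0^{\rho_*}g(\rho)\,d\rho=\frac{2\Delta^2}{m}\Big(\frac38+\frac14\ln\kappa+\frac18\Big)=\mu_*^2.$$
Let $R$ solve $R'=g(R)$ with $R(0)=0$. Then $R(s)\uparrow\rho_*$ as $s\to\infty$, and
$$\mu_T^2:=2\int_0^TR'(s)^2ds=2\int_0^{R(T)}g(\rho)\,d\rho\ \uparrow\ \mu_*^2\qquad(T\to\infty).\tag{6}$$
Set $r(t)=R(T-t)$ and $u(t)=2g(r(t))$. Then $r'=g(r)-u$ and $r(T)=0$.

**The steered process.** Let $Y$ solve (2) for $\tilde f$, with the same start and Brownian motion as $\theta$, and with the additional drift
$$U_t=u(t)\,\frac{\theta_t-Y_t}{\max\{|\theta_t-Y_t|,\ r(t)\}}.$$
This drift is bounded, and it is Lipschitz in $Y_t$ on compact subintervals of $[0,T)$. So $Y$ is defined on $[0,T)$.

Put $z_t=\theta_t-Y_t$. On a time interval where $|z_t|>r(t)$, use (1) and the sign of the reflection terms. With $c=\|z_t\|/|z_t|\in[a,b]$, we get
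$$d|z_t|\le\big(\Delta c-mc^2|z_t|-u(t)\big)dt\le\big(g(r(t))-u(t)\big)dt=dr(t).$$
Since $z_0=0$, this shows that $|z_t|\le r(t)$ for all $t<T$. In particular, $Y_T:=\lim_{t\uparrow T}Y_t$ equals $\theta_T$.

**The change of measure.** The process $Y$ solves the unsteered equation for $\tilde f$ driven by $W_t+\int_0^tU_s\,ds/\sqrt2$. The energy of this shift is at most $\frac12\int_0^Tu^2=\mu_T^2\le\mu_*^2$. Take $Q$ from Lemma A.3. Under $P$, the variable $Y_T$ has the law of $\theta_T$. Under $Q$, it has the law of $\tilde\theta_T$, by uniqueness in law. These two laws inherit $\mu_*$-closeness from $P$ and $Q$. $\square$

## E Lower Bounds for Every Norm

**Theorem E.1.** *Fix a norm on $\mathbb R^p$ with $p\ge3$, and fix $\beta,m,\Delta>0$.*

1. *For every $s<\kappa\Delta/m$, there are a set $\mathcal C$, an admissible pair, a starting point and a time $T$ such that $\mathbb E\phi(\tilde\theta_T)-\mathbb E\phi(\theta_T)>s$ for a linear $\phi$ that is $1$-Lipschitz for $\|\cdot\|$.*
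2. *For every $\mu<\mu_*$, there is such an instance in which the laws of $\theta_T$ and $\tilde\theta_T$ are not $\mu$-close.*

The upper bounds let the ratio $\|z_t\|/|z_t|$ be an arbitrary function of time. The next lemma shows that fixed losses can realize any such function.

**Lemma E.2.** *Let $\beta=1$ and let $c:[0,T]\to[a,b]$ be continuous. Put*
$$w(t)=\exp\Big(-m\int_t^Tc(s)^2ds\Big),\qquad J=\Delta\int_0^Tc\,w\,dt,\qquad\sigma^2=2\int_0^Tw^2dt.$$
*There is a sequence of admissible instances along which*
$$\langle e_b,\theta_T\rangle\Rightarrow N(0,\sigma^2),\qquad\langle e_b,\tilde\theta_T\rangle\Rightarrow N(J,\sigma^2),\qquad\mathbb E\langle e_b,\tilde\theta_T-\theta_T\rangle\to J.$$

*Proof.* Choose a hyperplane $E$ through $0$ that contains $e_a$ and $e_b$. Use orthogonal coordinates $\theta=(x,y)\in E\times\mathbb R$. Since $\dim E\ge2$, the norm takes every value in $[a,b]$ on the Euclidean unit sphere of $E$.

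**Step 1: a schedule.** For each $\eta>0$, there are smooth functions $e(t)\in E$, $\lambda(t)\in\mathbb R$ and $v(t)\in\mathbb R^p$, constant for $t\le0$ and for $t\ge T$, such that
$$|e|=1,\qquad e(T)=e_b,\qquad m\|e\|^2<\lambda\le mb^2+1,\qquad\|v\|_*<\Delta,$$
$$\int_0^T\big(|\lambda-mc^2|+|\langle v,e\rangle-\Delta c|\big)\,dt\le\eta.\tag{7}$$
To construct them, approximate $c$ by a step function. On a step of height $c_0$, choose $e$ with $\|e\|=c_0$. Take $\lambda$ slightly above $mc_0^2$, and let $v$ be slightly less than $\Delta$ times a norming functional of $e$. Between steps, and once more at the end to reach $e_b$, use a short transition. In it, raise $\lambda$ to $mb^2+1$, rotate $e$, interpolate $v$, and lower $\lambda$ to its next value.

**Step 2: a turning valley.** Define a symmetric operator on $E$ by
$$H(t)=\lambda\,ee^\top+\dot e\,e^\top+e\,\dot e^\top+M(I-ee^\top).$$
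Since $\dot e\perp e$, we have $He=\lambda e+\dot e$. Decompose any vector as $(x,y)=se+\zeta$ with $\zeta\perp e$. Then
$$x^\top Hx+My^2=\lambda s^2+2s\langle\dot e,\zeta\rangle+M|\zeta|^2,\qquad\|(x,y)\|\le|s|\,\|e\|+b|\zeta|.$$
The gap $\lambda-m\|e\|^2$ has a positive minimum, and $\dot e$ is bounded. So we can fix $M$ large and $\gamma>0$ such that, for all $t,x,y$,
$$x^\top H(t)x+My^2\ge m\|(x,y)\|^2+\gamma|(x,y)|^2.\tag{8}$$

Write $v=(v_x,v_y)$. For $i\in\{0,1\}$, consider the linear equation on $E$
$$dx_t=\big(-H(t)x_t+i\,v_x(t)\big)dt+\sqrt2\,dW^E_t,\qquad x_0=0,\tag{9}$$
where $W^E$ is the projection of $W$ on $E$. The identity $He=\lambda e+\dot e$ cancels the rotation. Indeed, $\xi_t=\langle e(t),x_t\rangle$ satisfies
$$d\xi_t=\big(-\lambda\xi_t+i\langle v,e\rangle\big)dt+\sqrt2\,dB_t$$
for a scalar Brownian motion $B$. Thus $\xi_T=\langle e_b,x_T\rangle$ is Gaussian. By (7), its mean and variance tend to $iJ$ and $\sigma^2$ as $\eta\to0$.

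**Step 3: a clock.** We now simulate (9) with losses that do not depend on time. For large $\Lambda$, set
$$\tau(y)=\frac1M\ln\frac\Lambda y,\qquad\mathcal C=\{|x|\le\sqrt\Lambda\}\times\big[\tfrac12\Lambda e^{-MT},\,2\Lambda\big],\qquad\theta_0=(0,\Lambda),$$
$$f=\tfrac12x^\top H(\tau(y))x+\tfrac12My^2,\qquad h=\langle v_x(\tau(y)),x\rangle+\int_\Lambda^yv_y(\tau(s))\,ds,\qquad\tilde f=f-h.$$
Implied constants below are independent of $\Lambda$. On $\mathcal C$ we have $\tau'=O(\Lambda^{-1})$ and $\tau''=O(\Lambda^{-2})$, so
$$\nabla^2f=\operatorname{diag}(H(\tau),M)+O(\Lambda^{-1/2}),\qquad\nabla h=v(\tau)+O(\Lambda^{-1/2}),\qquad\nabla^2h=O(\Lambda^{-1}).$$
By (8) and $\max_t\|v\|_*<\Delta$, the pair is admissible for large $\Lambda$.

Let $i=0$ for $f$ and $i=1$ for $\tilde f$. Until the boundary is reached, the drift of $x$ is $-H(\tau(y))x+i\,v_x(\tau(y))$, and that of $y$ is $-My+O(1)$. Put $W^*=1+\sup_{t\le T}|W_t|$. Gronwall's inequality gives
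$$x_t=O(W^*),\qquad y_t=\Lambda e^{-Mt}+O(W^*).$$
So for each Brownian path and all large $\Lambda$, the boundary is not reached by time $T$. Moreover, $\tau(y_t)\to t$ uniformly as $\Lambda\to\infty$. By Gronwall's inequality again, $x_t$ converges almost surely to the solution of (9).

The difference $\tilde\theta_T-\theta_T$ is bounded by Theorem C.1, so the mean of its $e_b$-component converges too. Let $\Lambda\to\infty$, then $\eta\to0$, and take a diagonal sequence. $\square$

*Proof of Theorem E.1.* For part 1, take $c\equiv a$. Then $J=\frac{\Delta}{ma}(1-e^{-ma^2T})$. The function $\phi=\langle be_b,\cdot\rangle$ is $1$-Lipschitz by (3), and $bJ\to\kappa\Delta/m$ as $T\to\infty$.

For part 2, take $c(t)=c_*(R(T-t))$, with $c_*$ and $R$ as in Appendix D. Differentiating $R'=g(R)$ gives $R''=-mc_*(R)^2R'$. Hence $w(T-s)=R'(s)/g(0)$, and $\sigma=\mu_T/g(0)$. The definition of $g$ gives $\Delta c_*(R)=R'+mc_*(R)^2R$. Integrating by parts,
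$$g(0)\,J=\int_0^T\big(R'^2-RR''\big)\,ds=\mu_T^2-R(T)R'(T).$$
Since $R$ is bounded and $R'(T)\to0$, equation (6) shows that $J/\sigma\to\mu_*$.

Fix $T$ with $J/\sigma>\mu$. The probabilities of the event $\{\langle e_b,\cdot\rangle>0\}$ under the two laws tend to $\Phi(0)$ and $\Phi(J/\sigma)$. So $\mu$-closeness fails far enough along the sequence in Lemma E.2. $\square$

These pairs come from data sets of any size $n$. Give every record the loss $f$, and replace one of them by $f-nh$. For large $\Lambda$, both individual losses are $m$-strongly convex, and their gradients differ by at most $n\Delta$ in the dual norm.

## F DP-SCO in Every Norm with Isotropic Noise

Let each loss $\ell(\cdot;d)$ be convex, with $\|\nabla\ell\|_*\le L$. Write $\mathcal L(\cdot;D)$ for the average over a data set $D$ of $n$ records. Let $\psi:\mathcal C\to[0,\Theta]$ be $1$-strongly convex for $\|\cdot\|$, and set $f=\mathcal L(\cdot;D)+m\psi$. Both algorithms below start at the minimizer $\theta_0$ of $\psi$.

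**(a) Diffusion.** Fix any $T\ge1/(\beta ma^2)$. Output $\theta_\tau$ from (2), with $\tau$ uniform on $[0,T]$. Put $\Gamma=1+\frac12\ln\kappa$.

**(b) Noisy proximal gradient descent.** Put $\eta=1/(2mb^2n^2)$, $K=\lceil2\kappa^2n^2\rceil$ and $\Gamma=1+\ln K$. From $y_0=\theta_0$, iterate
$$\theta_k=\arg\min_{\theta\in\mathcal C}\big\{\eta m\psi(\theta)+\tfrac12|\theta-y_k|^2\big\},\qquad y_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k;D)+\sqrt{2\eta/\beta}\,\xi_k,$$
with independent $\xi_k\sim N(0,I_p)$. Output $\theta_\tau$, with $\tau$ uniform on $\{0,\dots,K-1\}$.

**Theorem F.1.** *For $\mu>0$, set*
$$B=\frac3n+\frac{4p\Gamma}{\mu^2n^2},\qquad m=L\sqrt{\frac{B}{2\Theta}},\qquad\beta=\frac{\mu^2mn^2}{4L^2\Gamma}.$$
*Each algorithm is $\mu$-GDP. On i.i.d. data, its expected excess population risk is at most $L\sqrt{8\Theta B}$.*

For $\ell_q$ with fixed $1<q\le2$, this rate is optimal up to logarithmic factors (Asi et al., 2021; Bassily et al., 2021).

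*Proof.* Here $\Delta=2L/n$, so $\mu^2=\beta\Delta^2\Gamma/m$. Since $x\mapsto\Phi(\Phi^{-1}(x)+\mu)$ is concave, it suffices to prove privacy for each fixed $\tau$.

For utility, suppose that outputs on neighbors can be coupled at expected distance at most $s$. Then the expected excess population risk exceeds the expected excess empirical risk by at most $Ls$ (Bousquet & Elisseeff, 2002). We will bound the sum by
$$\frac p\beta+2m\Theta+\frac{3L^2}{mn}=2m\Theta+\frac{L^2B}{m}=L\sqrt{8\Theta B}.\tag{10}$$
Let $x$ minimize $\mathcal L(\cdot;D)$ on $\mathcal C$. Strong convexity of $\psi$ gives $|\theta_0-x|^2\le2\Theta/a^2$.

**Algorithm (a).** Privacy is Theorem D.1, and Theorem C.1 gives $s\le\Delta/m$. Itô's formula for $|\theta_t-x|^2$ and convexity give
$$\mathbb Ef(\theta_\tau)-f(x)\le\frac p\beta+\frac{|\theta_0-x|^2}{2\beta T}\le\frac p\beta+m\Theta.$$
Removing the regularizer costs at most another $m\Theta$, and (10) follows.

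**Algorithm (b).** Write the update as $y_{k+1}=\Psi_D(y_k)+\sqrt{2\eta/\beta}\,\xi_k$. Let $z$ be the difference of the proximal points of $y$ and $\tilde y$. Their optimality conditions give $\langle y-\tilde y-z,z\rangle\ge\eta m\|z\|^2$, and hence
$$|y-\tilde y|^2\ge|z|^2+2\eta m\|z\|^2.$$
Gradients of the losses have Euclidean norm at most $bL$, and $4\eta^2b^2L^2=\eta\Delta^2/2m$. Expanding the square and using convexity, neighbors $D,D'$ satisfy
$$|\Psi_D(y)-\Psi_{D'}(\tilde y)|^2-|y-\tilde y|^2\ \le\ 2\eta\big(\Delta\|z\|-m\|z\|^2\big)+\frac{\eta\Delta^2}{2m}\ \le\ \frac{\eta\Delta^2}{m}=:G.\tag{11}$$

*Privacy.* Steer the run on $D'$ so that, with $j$ steps remaining, its $y$-iterate is within Euclidean distance $\sqrt{jG}$ of that on $D$. By (11), this requires an adapted shift of squared length at most
$$G\big(\sqrt{j+1}-\sqrt{j-1}\big)^2\le 2G/j.$$
The two runs then meet at the last step. Relative to the noise variance $2\eta/\beta$, the total energy is at most $\beta G(1+\ln K)/\eta=\mu^2$. Apply Lemma A.3, viewing the $\xi_k$ as Brownian increments.

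*Stability.* Use shared noise without steering, and sum (11) over $k$. By Jensen's inequality, the average $s$ of $\|z_k\|$ satisfies $ms^2\le\Delta s+\Delta^2/4m$. Hence $Ls\le 5L^2/(2mn)$.

*Empirical risk.* Optimality of $\theta_k$ and convexity of $\mathcal L$ give
$$2\eta m\big(\psi(\theta_k)-\psi(x)\big)\le|y_k-x|^2-|\theta_k-x|^2,$$
$$2\eta\,\mathbb E\big[\mathcal L(\theta_k;D)-\mathcal L(x;D)\big]\le\mathbb E|\theta_k-x|^2-\mathbb E|y_{k+1}-x|^2+\eta^2b^2L^2+2\eta p/\beta.$$
Add these, sum over $k$, and use $\eta K\ge1/(ma^2)$. The result is
$$\mathbb Ef(\theta_\tau)-f(x)\le m\Theta+\frac{L^2}{4mn^2}+\frac p\beta.$$
Removing the regularizer and adding $Ls$ proves (10). $\square$
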